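# Beyond the eigenvalue count: all spectra compatible with a symmetric $H$ matrix under positive definite inertia

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the swing model of a lossless power network with locally constant power loads, the matrix $H$ of synchronizing coefficients is symmetric. The signs of its eigenvalues are known to fix the numbers of stable and unstable eigenvalues of the Jacobian $A$. Here the whole spectrum is treated. For any symmetric $H$, possibly indefinite or singular, and any positive definite damping matrix, a necessary and sufficient condition is proved for a list of numbers to be the spectrum of $A$ for some positive definite, not necessarily diagonal, inertia matrix. The total inertia may be prescribed as well. For invertible $H$ and lists with distinct squares, the condition is equivalent to a closed-form Pfaffian test. It reduces to explicit inequalities when $H$ is invertible with at most one negative eigenvalue and the list has as few real members as possible. For $H>0$, the largest decay rate attainable by such inertia matrices with a given total inertia is found exactly.

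**Index terms.** $H$ matrix, inverse eigenvalue problem, quadratic pencil, small-signal stability, virtual inertia.

## Notations

- $G$ – number of generators, $G\ge2$
- $M,D$ – real symmetric positive definite inertia and damping matrices
- $U$ – the $(G-1)\times G$ matrix $[-\mathbf 1\ \ I]$
- $\mathbb C_+,\mathbb C_-$ – open right and left half-planes
- $\mathrm{pos},\mathrm{neg}$ – numbers of eigenvalues in $\mathbb C_+$ and $\mathbb C_-$
- $\mathbb P$ – manifold of rank-one orthogonal projections on $\mathbb C^G$
- $\Phi^\sharp(t)$ – the function $\Phi(\bar t)^*$

Eigenvalues are always listed with algebraic multiplicity.

## I. Introduction

The small-signal behavior of a power system is governed by the spectrum of its Jacobian $A$. The number of eigenvalues in $\mathbb C_+$ decides stability, while their positions decide how fast disturbances decay or grow. Since inverters make inertia a design parameter [2], it is natural to ask which features of the spectrum are imposed by the network and the damping, and which can be changed through the inertia.

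Ginzburg-Ganz, Levron, Belikov and Weiss [1, Theorem 2] identify one imposed feature. For symmetric invertible $H$ and arbitrary positive definite $M$ and $D$,
$$\mathrm{pos}(A)=\mathrm{neg}(H),\qquad \mathrm{neg}(A)=\mathrm{pos}(H)+G .$$
They also show that zero is the only possible imaginary eigenvalue of $A$, and that it occurs exactly when $H$ is singular. This leaves open where in each half-plane the eigenvalues can lie.

**The main result**, Theorem 2, answers that question under the same hypotheses. It describes exactly the spectra that occur for given $H$ and $D$ as $M$ ranges over the positive definite matrices. Every restriction on the spectrum that holds for all such $M$ therefore follows from it.

There are three contributions:

1. The attainable spectra are characterized for every symmetric $H$, with or without a constraint on the total inertia.
2. A closed-form test is derived for invertible $H$ and lists with distinct squares.
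3. Explicit inequalities are obtained for oscillatory modes, and the optimal decay rate is computed for $H>0$.

Section II states the problem, and Section III proves the main result. Section IV gives the closed-form test, and Section V discusses earlier work. Sections VI–VIII are case studies.

## II. Problem formulation

The model is that of [1]:
$$M\dot\omega+D\omega=P_{ref}-P(\delta),\qquad \dot\delta=U\omega .$$
At the equilibrium it is assumed that $\partial P/\partial\delta=U^\top H$ with $H$ real and symmetric. This form is derived in [1] for lossless networks with constant generator voltage amplitudes and locally constant power loads. The Jacobian is
$$A=\begin{bmatrix}-M^{-1}D&-M^{-1}U^\top H\\ U&0\end{bmatrix},$$
and block elimination gives
$$s\,\det M\,\det(sI-A)=\det(s^2M+sD+U^\top HU).\tag{1}$$

Fix $H$ and $D$. A list $\Lambda$ of $2G-1$ numbers is called *attainable* if it is the spectrum of $A$ for some real $M>0$. Its *time constants* are the numbers $-1/\lambda$ for the nonzero $\lambda\in\Lambda$. The total inertia is measured by
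$$\tau_0=\mathbf 1^\top M\mathbf 1/\mathbf 1^\top D\mathbf 1 .$$

Put $g=\operatorname{rank}H$ and $k=G-g\ge1$. Let $\tau_1,\dots,\tau_g$ be the reciprocals of the nonzero eigenvalues of $UD^{-1}U^\top H$, and let $T=\operatorname{diag}(\tau_1,\dots,\tau_g)$. There is a real matrix $C$, with first column proportional to $\mathbf 1$, such that
$$C^\top DC=I,\qquad C^\top U^\top HUC=K:=\operatorname{diag}(0_k,T^{-1}).$$
In particular, $\mathrm{neg}(T)=\mathrm{neg}(H)$.

In all proofs $M$ stands for $C^\top MC$. Then $\tau_0=M_{11}$, and by (1) the time constants are the $2G-k$ roots of the determinant of
$$L(t)=M-tI+t^2K .\tag{2}$$

The following form of the classical count [3]–[5] will be needed.

**Proposition 1.** *Let $M,K$ be Hermitian, with $M$ invertible. Then $\det(s^2M+sI+K)$ has no nonzero imaginary root, vanishes at $0$ to order $\dim\ker K$, and has $\mathrm{neg}(M)+\mathrm{neg}(K)$ roots in $\mathbb C_+$.*

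*Proof.* If $(K-\beta^2M+i\beta I)v=0$ with $\beta$ real, the imaginary part of the inner product with $v$ gives $\beta\|v\|^2=0$.

Take $K=\operatorname{diag}(0,K_1)$ with $K_1$ diagonal and invertible. The rows of $s^2M+sI+K$ belonging to $\ker K$ are divisible by $s$. After this division the matrix equals $\operatorname{diag}(I,K_1)$ at $s=0$, which gives the order at $0$.

The number of roots in $\mathbb C_+$ is therefore constant while $M$ is conjugated to diagonal form along a path of unitary matrices. A scalar factor $ms^2+s+c$ has one root in $\mathbb C_+$ for each of $m,c$ that is negative. ∎

## III. The main result

**Notation and terminology.** Let $E=\operatorname{span}(e_1,\dots,e_k)\subset\mathbb C^G$. The diagonal blocks of a matrix $X$ on $E$ and $E^\perp$ are denoted by $X_E$ and $X_\perp$, and $X^\circ=\operatorname{diag}(X_E,X_\perp)$.

A sequence $(\Pi_1,\dots,\Pi_m)\in\mathbb P^m$ is a *chain* if there are signs $\epsilon_j=\pm1$ such that every partial sum
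$$S_j=\epsilon_1\Pi_1+\dots+\epsilon_j\Pi_j$$
is an orthogonal projection, and $S_m$ projects onto $E$. Thus a chain leads from $\{0\}$ to $E$ by adding or removing one line at a time. The chain determines its signs.

**Theorem 2.** *Let $H$ be symmetric and $D>0$. A list $\Lambda$ of $2G-1$ complex numbers is attainable if and only if both of the following hold.*

1) *$\Lambda$ has $\mathrm{neg}(H)$ members in $\mathbb C_+$ and $\mathrm{pos}(H)+G$ members in $\mathbb C_-$. The other $k-1$ members are zero.*

2) *The time constants can be arranged as $r_1,\dots,r_m,z_1,\bar z_1,\dots,z_p,\bar z_p$, with the $r_j$ real and $|r_1|\le\dots\le|r_m|$, so that for some chain $(\Pi_j)$ and some $Q_j\in\mathbb P$ the matrix*
$$X=\sum_{j=1}^m r_j\Pi_j+\sum_{j=1}^p 2\operatorname{Re}(z_j)\,Q_j\tag{3}$$
*satisfies $X_\perp=T$. The $z_j$ are allowed to be real.*

*For an attainable list, the possible values of $\tau_0$ are exactly the entries $X_{11}$ of the matrices in 2).*

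**Remarks concerning the theorem:**

- The necessity of 1) contains [1, Theorem 2] for $G\ge2$. The new parts are condition 2), the converse, and the statement on $\tau_0$.
- Condition 2) involves neither $M$ nor a determinant, and (3) is linear in the time constants. Sections IV and VI eliminate the projections under further assumptions.
- For fixed $H$, the converse generally needs a non-diagonal $M$, which [1] also allows.
- If $H$ and $D$ may vary with $T$ fixed, diagonal $M$ and $D$ give a dense set of the attainable lists. Indeed, let the orthogonal matrix $O$ diagonalize $M$ in (2). After a small perturbation of $M$, the vector $v=O^\top e_1$ has no zero entry. Congruence by $O\operatorname{diag}(v)$ makes inertia and damping diagonal and puts $\mathbf 1$ in the kernel of $K$, so that $K$ takes the form $U^\top H'U$.

The proof replaces $L$ by a rational unitary matrix and removes its nonreal poles explicitly. The real poles are then handled by comparing two compact symplectic manifolds.

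For $\operatorname{Re}z\ne0$ and $\Pi\in\mathbb P$, put
$$F_z(\Pi)=I+\frac{2\operatorname{Re}z}{t-z}\,\Pi=I-\Pi+\frac{t+\bar z}{t-z}\,\Pi .$$
The first lemma is Potapov's factorization [6].

**Lemma 3.** *Let $\mathbf t=(t_1,\dots,t_N)$ be distinct numbers with $t_i+\bar t_j\ne0$ for all $i,j$. Let $\mathcal U(\mathbf t)$ consist of the rational $G\times G$ matrices that are unitary on the imaginary axis, equal $I$ at infinity, and have exactly the poles $t_j$, all simple with residues of rank one. Then*
$$(\Pi_1,\dots,\Pi_N)\mapsto F_{t_1}(\Pi_1)\cdots F_{t_N}(\Pi_N)$$
*is a diffeomorphism of $\mathbb P^N$ onto $\mathcal U(\mathbf t)$.*

*Proof.* Each factor is invertible at the other poles, so the product lies in $\mathcal U(\mathbf t)$. Its residue $R$ at $t_N$ determines $\Pi_N=R^*R/\operatorname{tr}R^*R$.

Conversely, let $\Phi\in\mathcal U(\mathbf t)$ and define $\Pi_N$ by this formula, so that $R(I-\Pi_N)=0$. Taking the residue of $\Phi(t)\Phi^\sharp(-t)=I$ at $t_N$ gives $\Phi(-\bar t_N)\Pi_N=0$. Hence $\Phi F_{t_N}(\Pi_N)^{-1}$ has no pole at $t_N$ or $-\bar t_N$, and it lies in $\mathcal U(t_1,\dots,t_{N-1})$. Repeating this step ends with a function without poles, which is $I$. All steps depend smoothly on the residues. ∎

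Call a list *regular* if it is closed under conjugation and its members have distinct nonzero squares. Lemma 3 applies to such lists. With $\Sigma=\operatorname{diag}(-I_k,I_g)$, define
$$\mathcal S(\mathbf t)=\{\Theta:\ \Sigma\Theta\in\mathcal U(\mathbf t),\ \Theta^\sharp=\Theta,\ \Theta(0)=I\}.$$
Define $Y(\Theta)$ by the expansion $\Sigma\Theta=I+2Y/t+O(t^{-2})$ at infinity. By Lemma 3, $Y=\sum\operatorname{Re}(t_j)\Pi_j$ is Hermitian. So is $\Sigma Y$, because $\Theta^\sharp=\Theta$. Therefore $Y=Y^\circ$.

**Lemma 4.** *Let $\mathbf t$ be regular, with $N=2G-k$ members. Let $Y=Y^\circ$ be Hermitian with $Y_\perp$ invertible, and take $K=\operatorname{diag}(0_k,Y_\perp^{-1})$ in (2). Then $\mathbf t$ is the list of roots of $\det L$ for some Hermitian $M$ with $M_E=Y_E$ if and only if $Y=Y(\Theta)$ for some $\Theta\in\mathcal S(\mathbf t)$.*

*Proof.* Given $M$, put
$$\Theta(t)=L(-t)L(t)^{-1}=I+2tL(t)^{-1}.$$
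Then $\Theta^\sharp=\Theta$, $\Theta(0)=I$ and $\Theta(t)\Theta(-t)=I$. Hence $\Theta$ is unitary on the imaginary axis. The simple roots of $\det L$ give simple poles with residues of rank one. Block inversion gives
$$L(t)^{-1}=\operatorname{diag}\bigl(-t^{-1}I-t^{-2}Y_E,\ t^{-2}Y_\perp\bigr)+O(t^{-3}),\tag{4}$$
which says that $\Theta(\infty)=\Sigma$ and $Y(\Theta)=Y$.

Conversely, given $\Theta$, the function $R=(\Theta-I)/(2t)$ has the expansion (4). Its only poles are the $t_j$. The residues have rank one, so every minor of $R$ has at most simple poles. By (4), $\det R$ is asymptotic to a nonzero multiple of $t^{-N}$. Thus $\det R$ is a nonzero multiple of $1/\prod(t-t_j)$, and $L:=R^{-1}=\operatorname{adj}R/\det R$ is a polynomial whose determinant has the roots $\mathbf t$.

By (4) again, $R(t)\operatorname{diag}(tI_k,t^2I_g)\to\operatorname{diag}(-I,Y_\perp)$, so $t^{-2}L(t)\to K$. Unitarity and $\Theta^\sharp=\Theta$ give $\Theta(t)\Theta(-t)=I$, which is equivalent to $L(-t)-L(t)=2tI$. Hence $L$ has the form (2), with $M=L(0)$ Hermitian. Comparing expansions gives $M_E=Y_E$. ∎

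**Lemma 5.** *Let $\mathbf t'$ be obtained from a regular list $\mathbf t$ by deleting a nonreal pair $z,\bar z$. Then $\mathcal S(\mathbf t)$ consists of the functions $\Theta=F^\sharp\Theta'F$ with $\Theta'\in\mathcal S(\mathbf t')$, $F=F_z(Q)$ and $Q\in\mathbb P$. Moreover,*
$$Y(\Theta)=Y(\Theta')+2\operatorname{Re}(z)\,Q^\circ .$$

*Proof.* These products lie in $\mathcal S(\mathbf t)$, since $F^\sharp=F_{\bar z}(Q)$ and $F^\sharp(0)F(0)=I$.

Given $\Theta\in\mathcal S(\mathbf t)$, remove a right factor $F=F_z(Q)$ as in Lemma 3. The residue of $(\Theta F^{-1})^\sharp=(F^\sharp)^{-1}\Theta$ at $z$ has the same kernel as that of $\Theta$. The same right factor can therefore be removed from this function, which leaves $\Theta'=(F^\sharp)^{-1}\Theta F^{-1}\in\mathcal S(\mathbf t')$. The formula for $Y$ follows from $\Sigma Q\Sigma+Q=2Q^\circ$. ∎

The central step concerns the real poles.

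**Proposition 6.** *Let $\mathbf r$ be a real list with $0<|r_1|<\dots<|r_m|$. Then*
$$\{Y(\Theta):\Theta\in\mathcal S(\mathbf r)\}=\Bigl\{\bigl(\textstyle\sum r_j\Pi_j\bigr)^\circ:\ (\Pi_j)\text{ is a chain}\Bigr\}.$$

*Proof.* The orthogonal projections of a given rank carry the symplectic form
$$\Omega_S([\xi,S],[\eta,S])=i\operatorname{tr}(S[\xi,\eta]),$$
where $\xi,\eta$ are skew-Hermitian. Let $\Omega_j$ be this form on the $j$-th factor of $\mathbb P^m$, and equip $\mathbb P^m$ with $\Omega_r=\sum r_j\Omega_j$. Conjugation by $\mathrm U(G)$ has moment map $X=\sum r_j\Pi_j$.

Regard $\mathcal S=\mathcal S(\mathbf r)$ as a subset of $\mathbb P^m$ by factoring $\Phi=\Sigma\Theta$. On this subset $Y=X^\circ$. Let $\mathcal C\subset\mathbb P^m$ be the set of chains. Both sets are compact and invariant under $\mathrm U(k)\times\mathrm U(g)$. It must be shown that they have the same image under $X^\circ$.

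*Step 1: $\mathcal S$ is a symplectic submanifold.* By Lemma 3, a product of two factors can be refactored with the poles in the opposite order. This defines a $\mathrm U(G)$-equivariant diffeomorphism of $\mathbb P\times\mathbb P$. It preserves the moment map, as the coefficients of $1/t$ show. The difference between the symplectic form and its pullback therefore has every orbit direction in its kernel. Where $0<\operatorname{tr}\Pi_1\Pi_2<1$ the orbits are hypersurfaces, and a 2-form whose kernel contains a hyperplane is zero. By density, the refactorization is symplectic.

Since the poles are real, $\Phi^\sharp$ is the product of the factors of $\Phi$ in reverse order. Hence $\Phi\mapsto\Sigma\Phi^\sharp\Sigma$ is a symplectic involution of $\mathbb P^m$. Its fixed set $\{\Theta^\sharp=\Theta\}$ is a symplectic submanifold, with tangent spaces $\{\dot\Theta^\sharp=\dot\Theta\}$. On this set $\Theta(0)$ is Hermitian and unitary, so the condition $\Theta(0)=I$ selects a union of components.

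*Step 2: $\mathcal C$ is a symplectic submanifold.* Fix the signs of a chain, and write $\mathcal C$ for the chains with these signs during this step. Let $\widehat{\mathcal C}$ be the larger set on which $S_m$ may be any projection of rank $k$. It is a tower of projective bundles. A step between ranks $h-1$ and $h$ has a fiber of complex dimension $G-h$ when taken upward, and $h-1$ when taken downward. In real dimensions,
$$\dim\widehat{\mathcal C}=(m-k)(G-1)+2kG-k(k+1).$$
The equivariant map $S_m$ is a submersion onto a Grassmannian. So $\mathcal C$ is a submanifold of codimension $2k(G-k)$ in $\widehat{\mathcal C}$, and
$$\dim\mathcal C+\dim\widehat{\mathcal C}=2m(G-1)=\dim\mathbb P^m .$$

The pair $(S_{j-1},S_j)$ moves in a single unitary orbit, so each of its variations is generated by a common $\xi$. The formula for $\Omega_S$ is linear in $S$, which gives $S_j^*\Omega-S_{j-1}^*\Omega=\epsilon_j\Omega_j$ on $\widehat{\mathcal C}$ (the star here denotes pullback). Thus the symplectic form $\Omega_\epsilon=\sum\epsilon_j\Omega_j$ restricts on $\widehat{\mathcal C}$ to $S_m^*\Omega$. By the dimension count, the tangent space of $\widehat{\mathcal C}$ is the $\Omega_\epsilon$-orthogonal complement of that of $\mathcal C$.

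For vectors tangent to $\widehat{\mathcal C}$, the difference of squared Frobenius norms $\|\dot S_j\|^2-\|\dot S_{j-1}\|^2$ is a quadratic form in $\dot\Pi_j$ alone. To see this, split $\mathbb C^G$ into the range of the smaller projection, the range of $\Pi_j$, and the kernel of the larger projection. Up to adjoints, the derivative of the smaller projection occupies the blocks $(1,2),(1,3)$, and that of the larger occupies $(1,3),(2,3)$. Their difference $\dot\Pi_j$ occupies $(1,2),(2,3)$. So the two $(1,3)$ blocks agree, and the remaining blocks are determined by $\dot\Pi_j$.

Now let $(\dot\Pi_j)$ lie in the kernel of $\Omega_r$ restricted to $\mathcal C$. Then $(\epsilon_jr_j\dot\Pi_j)$ is $\Omega_\epsilon$-orthogonal to $\mathcal C$, hence tangent to $\widehat{\mathcal C}$. Denote the variation of $S_m$ along it by $\dot S'_m$. Since $\dot S_0=\dot S_m=0$, summation by parts gives
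$$0\le\|\dot S'_m\|^2=\sum_{j=1}^m r_j^2\bigl(\|\dot S_j\|^2-\|\dot S_{j-1}\|^2\bigr)=-\sum_{j=1}^{m-1}(r_{j+1}^2-r_j^2)\|\dot S_j\|^2 .$$
All $\dot S_j$ therefore vanish, and so do all $\dot\Pi_j$.

*Step 3: reduction to fixed points.* The points of $\mathbb P^m$ fixed by the diagonal torus are given by maps $f:\{1,\dots,m\}\to\{1,\dots,G\}$, through $\Pi_j=e_{f(j)}e_{f(j)}^*$. Put $n_a=|f^{-1}(a)|$. At such a point $\Theta$ is diagonal, $\Theta^\sharp=\Theta$, and $\Theta_{aa}(0)=(-1)^{n_a}\Sigma_{aa}$. So the point lies in $\mathcal S$ exactly when $n_a$ is odd for $a\le k$ and even for $a>k$. The same condition describes the fixed points in $\mathcal C$.

The Duistermaat–Heckman formula [7] applies to every compact Hamiltonian torus manifold with isolated fixed points. For $\mathcal S$ and for $\mathcal C$ it reads
$$\int e^{-\operatorname{tr}\theta X}\,d\mathrm{vol}=\sum_f\frac{\exp\bigl(-\sum_j r_j\theta_{f(j)}\bigr)}{\text{product of the weights at }f}.\tag{5}$$
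Here $\theta$ is real and diagonal with distinct entries, and $d\mathrm{vol}=|\Omega_r^d|/((2\pi)^dd!)$ on a component of dimension $2d$. The weights are the coefficients of $|\zeta_i|^2/2$ in $\operatorname{tr}\theta X$, in equivariant complex Darboux coordinates $\zeta_i$ at $f$.

Suppose that $\mathcal S$ and $\mathcal C$ have the same weights. The images of their volume measures under $X^\circ$ then have the same Laplace transform at diagonal $\theta$. By invariance, this extends to all block diagonal Hermitian $\theta$. The two measures are therefore equal. Their supports are the images of $\mathcal S$ and $\mathcal C$, which proves the proposition.

It remains to compare the weights. The tangent space of $\mathbb P^m$ at $f$ splits into isotypic components $W_{ab}$, $a<b$. The coordinates on $W_{ab}$ are $\xi_j=(\dot\Pi_j)_{ab}$ for $j\in f^{-1}\{a,b\}$. Renumber these indices, in order, as $1,\dots,\ell$. Put $\rho_j=r_j$ if $f(j)=b$, and $\rho_j=-r_j$ if $f(j)=a$. The quadratic part of $\operatorname{tr}\theta X$ on $W_{ab}$ is $\theta_a-\theta_b$ times
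$$\sum_{j=1}^{\ell}\rho_j|\xi_j|^2 .\tag{6}$$
The tangent space of an invariant symplectic submanifold is the sum of its intersections with the $W_{ab}$. On each intersection, every positive square of (6) gives a weight $\theta_a-\theta_b$, and every negative square gives a weight $\theta_b-\theta_a$.

It thus suffices to prove the following for both manifolds:

(∗) The intersection with $W_{ab}$ has complex dimension $\lfloor\ell/2\rfloor$, and the squares of (6) on it have the signs of $\rho_2,\rho_4,\dots$.

*Step 4: proof of (∗) for $\mathcal C$.* After an even number of the $\ell$ steps, $e_a$ and $e_b$ lie in the same eigenspace of the partial sum. The $(a,b)$ entry of its derivative then vanishes. It also vanishes at the fixed endpoint. Hence $\epsilon_{2i-1}\xi_{2i-1}+\epsilon_{2i}\xi_{2i}=0$, and $\xi_\ell=0$ if $\ell$ is odd.

All such vectors occur: conjugate the partial sums from step $2i-1$ up to, but excluding, step $2i$ by a unitary map of $\operatorname{span}(e_a,e_b)$. The form (6) becomes $\sum_i(\rho_{2i-1}+\rho_{2i})|\xi_{2i}|^2$. Since $|\rho_{2i}|>|\rho_{2i-1}|$, (∗) follows.

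*Step 5: proof of (∗) for $\mathcal S$.* Put
$$q(t)=\prod_{j=1}^\ell(t-r_j),\qquad \phi_j(t)=\prod_{i<j}(t-\rho_i)\prod_{i>j}(t+\rho_i),\qquad \gamma=\sum_j r_j\xi_j\phi_j .$$
The $(a,a)$ and $(b,b)$ entries of the $i$-th factor are $(t-\rho_i)/(t-r_i)$ and $(t+\rho_i)/(t-r_i)$. Differentiating the product gives $\dot\Theta_{ab}=2\Sigma_{aa}\gamma/q$. Also $\Theta_{aa}\Theta_{bb}=q(-t)/q(t)$.

The identity $\Theta^\sharp(t)=\Theta(-t)^{-1}$ holds on all of $\mathbb P^m$, so
$$(\dot\Theta^\sharp)_{ab}(t)=-\frac{\dot\Theta_{ab}(-t)}{\Theta_{aa}(-t)\Theta_{bb}(-t)}=-\frac{2\Sigma_{aa}\gamma(-t)}{q(t)} .$$
Only the $(a,b)$ and $(b,a)$ entries of $\dot\Theta$ can be nonzero. The vector is therefore tangent to $\mathcal S$ exactly when $\gamma$ is odd.

On polynomials of degree less than $\ell$, define
$$B_\ell(\gamma,\psi)=\sum_{j=1}^\ell\frac{\gamma(-\rho_j)\,\overline{\psi(\rho_j)}}{\rho_j\prod_{i\ne j}(\rho_i^2-\rho_j^2)} .$$
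The residues of $\gamma(-t)\psi^\sharp(t)/\prod_i(\rho_i^2-t^2)$ sum to zero. Hence the numerators may be replaced by $\gamma(\rho_j)\overline{\psi(-\rho_j)}$ without changing the sum. It follows that $B_\ell$ is Hermitian, and that even and odd polynomials are $B_\ell$-orthogonal.

Since $\phi_i(-\rho_j)=0$ for $j>i$ and $\phi_i(\rho_j)=0$ for $j<i$, the $\phi_i$ are orthogonal, with $B_\ell(\phi_i,\phi_i)=1/\rho_i$. So they form a basis, and $B_\ell(\gamma,\gamma)$ equals (6). In particular, $B_\ell$ is nondegenerate on the even polynomials and on the odd ones.

By induction on $\ell$, its signs are those of $\rho_1,\rho_3,\dots$ on the even polynomials and those of $\rho_2,\rho_4,\dots$ on the odd ones. The case $\ell=1$ is clear. For the inductive step, let $|\rho_\ell|$ increase to infinity, which changes neither signature. On polynomials of degree at most $\ell-2$, the form $\rho_\ell^2B_\ell$ tends to $B_{\ell-1}$. These include all the polynomials whose parity is that of $\ell$, so that subspace keeps its signature from stage $\ell-1$. By (6), the other subspace gains the sign of $\rho_\ell$. This proves (∗). ∎

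*Proof of Theorem 2.* Lemmas 4 and 5 and Proposition 6 combine as follows.

(∗∗) In the setting of Lemma 4, the Hermitian matrix $M$ exists if and only if $Y=X^\circ$ for some $X$ of the form (3) built from $\mathbf t$.

*Necessity.* Let $M>0$. Condition 1) follows from (1) and Proposition 1.

The product $\prod_{i<j}(t_i^2-t_j^2)^2$ over the roots of $\det L$ is a polynomial in the entries of $M$. It is not identically zero: a suitable real diagonal $M$ gives $k$ distinct positive roots and the pairs $\tau_j/2\pm i\eta_j$, with distinct $\eta_j>0$. Hence $M$ is a limit of positive definite matrices with regular lists of roots.

Apply (∗∗) to these matrices. Pass to a subsequence along which $m$ and the signs are constant, while the roots and projections converge. The limit satisfies 2), with $X_{11}=M_{11}$.

*Sufficiency.* Assume 1) and 2). Keep the projections, and perturb the time constants to a regular list $\mathbf t'$ with nonreal $z'_j$ and strictly increasing $|r'_j|$. For small perturbations, the resulting $X'_\perp$ is invertible and has $\mathrm{neg}(H)$ negative eigenvalues.

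By (∗∗) there is a Hermitian $M'$, with $M'_E=X'_E$, that realizes $\mathbf t'$ for $K'=\operatorname{diag}(0,(X'_\perp)^{-1})$. It is invertible, because $0$ is not a root. Condition 1) and Proposition 1 give $\mathrm{neg}(M')=0$. The value and the logarithmic derivative of $\det L$ at $0$ give
$$\det M'=\Bigl|\prod t'_j\Big/\det X'_\perp\Bigr|,\qquad \operatorname{tr}(M')^{-1}=\sum 1/t'_j .$$
Both stay bounded as the perturbation tends to zero. So the eigenvalues of $M'$ stay in a compact subset of $(0,\infty)$. A limit point is a Hermitian $M>0$ with the required roots and $M_E=X_E$.

It remains to make $M$ real. The Helton–Vinnikov theorem [8], in the form given in [9], concerns real homogeneous polynomials in $x,y,z$ of degree $G$ that are monic in $x$ and have only real roots in $x$ for real $y,z$. It states that each of them equals $\det(xI+y\tilde K+z\tilde M)$ for some real symmetric $G\times G$ matrices $\tilde K,\tilde M$.

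Apply it to $\det(xI+yK+zM)$. Then $\tilde K$ and $\tilde M$ have the eigenvalues of $K$ and $M$, and they give the same $\det L$. After an orthogonal change of basis, $\tilde K=K$. The coefficient of $y^g$ shows that $\tilde M_E$ has the eigenvalues of $X_E$. The number $X_{11}$ lies between the extreme ones, so an orthogonal change of basis in $E$ achieves $\tilde M_{11}=X_{11}$. ∎

## IV. A closed-form test

Let $H$ be invertible, so that $k=1$, and let $\Lambda$ be regular. A *pairing* $\pi$ of the time constants joins each nonreal one to its conjugate, and divides all but one of the real ones into pairs. Let $\kappa_1(\pi),\dots,\kappa_{G-1}(\pi)$ be the sums of these pairs.

Join the remaining real time constant to $+\infty$. Let $\mathrm{cr}(\pi)$ be the number of crossings among the real pairs, including this last one. Here $\{x,x'\}$ crosses $\{y,y'\}$ if $x<y<x'<y'$.

For real $\kappa\neq0$, let $\nu_\kappa$ be $|\kappa|^{G-1}/(G-1)!$ times the law of $\kappa Q_\perp$, where $Q$ is uniformly distributed on $\mathbb P$.

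**Theorem 7.** *Let $H$ be symmetric and invertible, let $D>0$, and let $\Lambda$ be a regular list satisfying 1). Then*
$$\nu=\sum_\pi(-1)^{\mathrm{cr}(\pi)}\,\nu_{\kappa_1(\pi)}*\dots*\nu_{\kappa_{G-1}(\pi)}$$
*is a nonnegative measure, and $\Lambda$ is attainable if and only if $T$ lies in its support.*

*Proof.* The nonreal pairs contribute the same nonnegative factors to every term, and compact supports add under convolution. By Theorem 2, it suffices to show that the signed sum over the real pairs is the image of the volume of $\mathcal C$ under $X_\perp$.

Put
$$d_c=\prod_{b\ne c}(\theta_b-\theta_c),\qquad h(\kappa)=\operatorname{sgn}(\kappa)^{G-1}\sum_{c=1}^G e^{-\kappa\theta_c}/d_c .$$
The Duistermaat–Heckman formula for $(\mathbb P,\kappa\Omega)$ shows that, at $\theta_1=0$, $h(\kappa)$ is the Laplace transform of $\nu_\kappa$. By unitary invariance, it is enough to identify (5) with
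$$\sum_\pi(-1)^{\mathrm{cr}(\pi)}e^{-r_\pi\theta_1}\prod_{\{r_i,r_j\}\in\pi}h(r_i+r_j),\tag{7}$$
where $r_\pi$ is the time constant joined to $+\infty$.

The sum (7) is a Pfaffian with rows in the order of the real line. Reorder them by modulus, and write $s_j=\operatorname{sgn}r_j$. For $i<j$, both $r_j-r_i$ and $r_j+r_i$ have the sign $s_j$. So (7) is $\prod s_j^{j-1}$ times the Pfaffian with entries
$$\sum_c s_j^G\,e^{-r_i\theta_c}e^{-r_j\theta_c}/d_c\quad(i<j\le m),\qquad e^{-r_i\theta_1}\quad(j=m+1).$$

Expand this as the Pfaffian of a sum over $c$, assigning the last column to $c=1$. Each summand has entries of the form $x_iy_j$, and row and column elimination gives $\operatorname{Pf}[x_iy_j]_{i<j}=x_1y_2x_3y_4\cdots$. The surviving terms are indexed by the same maps $f$ as in (5). The exponential belonging to $f$ has the coefficient
$$(-1)^{\operatorname{inv}f}\ \prod_j s_j^{j-1}\prod_{\epsilon_j=-1}s_j^G\ \prod_c d_c^{-\lfloor n_c/2\rfloor},\tag{8}$$
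where $\operatorname{inv}f$ counts the pairs $i<j\le m$ with $f(i)>f(j)$. The index $m+1$ adds an even number of inversions and has been omitted.

By (∗), the weights at $f$ are the numbers $s_j(\theta_c-\theta_{f(j)})$, where $c\ne f(j)$ and $e_c,e_{f(j)}$ lie in the same eigenspace of $S_j$. Since $\operatorname{rank}S_j\equiv j\pmod 2$, the number of such $c$ has the parity of $j-1$ if $\epsilon_j=1$, and that of $G+j-1$ otherwise. This accounts for the powers of $s_j$ in (8).

For $a<b$ the number $n_b$ is even, so the powers of $\theta_a-\theta_b$ in (5) and (8) agree. To compare the remaining signs, let the letter $a$ occupy positions $p_1<\dots<p_{n_a}$ in the subword of $f$ formed by $a$ and $b$. If $e$ of these positions are even, the weights contribute $(-1)^e$. The subword has
$$\sum_i(p_i-i)\equiv e+\lfloor n_a/2\rfloor\pmod2$$
inversions, and $d_a$ contributes $(-1)^{\lfloor n_a/2\rfloor}$. So (8) contributes $(-1)^e$ as well. ∎

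As a check, take $G=2$, $H>0$ and time constants $0<r_1<r_2<r_3$. The density of $\nu$ is
$$1_{[0,\,r_1+r_2]}-1_{[0,\,r_1+r_3]}+1_{[0,\,r_2+r_3]} .$$
The list is therefore attainable exactly when $\tau_1\in(0,r_1+r_2]\cup[r_1+r_3,r_2+r_3]$. Expanding the $2\times2$ determinant gives the same answer, in the form $\prod_j(\tau_0-r_j)=\tau_1M_{12}^2\ge0$ with $\tau_0=\sum r_j-\tau_1$.

## V. Comparison to related previous results

**Eigenvalue counts.** The closest result is [1, Theorem 2]. It belongs to the Kelvin–Tait–Chetaev family of inertia theorems [3]–[5], which includes versions for coupled oscillators [10] and for infinite-dimensional systems [11]. These results count eigenvalues in half-planes. Theorem 2 determines all the possible positions.

**Stability conditions.** Gholami and Sun treat lossy networks [12] and semidefinite damping [13], and a necessary and sufficient stability condition for more detailed device models appears in [14]. Those works cover models that are not considered here. Their conclusions concern stability, hyperbolicity and bifurcation, and do not describe the attainable spectra.

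**Inverse problems.** Ram and Elhay [15], Lancaster and Zaballa [16], and Hassani Monfared and Lancaster [17] construct symmetric quadratic pencils from spectral data, with damping and stiffness among the unknowns. Here both are prescribed. Freitas and Lancaster [18], and more recently [19], optimize the spectral abscissa over the damping, with mass and stiffness fixed. Proposition 9 below answers the analogous question for the inertia. The inequalities (9) below are of the same type as Ky Fan's majorization for real parts of eigenvalues [20].

**Methods.** Several ideas in the proof are borrowed.

- The function $\Theta$ is the scattering matrix of classical network theory.
- The refactorization in Step 1 is a Yang–Baxter map, and such maps are known to be symplectic [21].
- Identifying spectral sets through equal Duistermaat–Heckman measures is a method used for Horn's problem in [22]. Theorem 7 is an analogue of the volume function of that problem [23].
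- The link between Hermitian spectral problems and the Helton–Vinnikov theorem appears in [24].

The new ingredient is the comparison with chains in Proposition 6.

## VI. Case study 1: Oscillatory modes

Let $\Lambda$ be closed under conjugation, with $p_0$ nonreal pairs. Let $\kappa_1\le\dots\le\kappa_{p_0}$ be the values of $-2\operatorname{Re}(1/\lambda)$, one for each pair. Each is twice the damping ratio of a mode divided by its natural frequency. Let $\tau_1^+\le\tau_2^+\le\cdots$ be the positive numbers among $\tau_1,\dots,\tau_g$.

**Proposition 8.** *Let $H$ be symmetric and $D>0$. If $\Lambda$ is attainable, then $p_0\le\mathrm{pos}(H)$ and*
$$\kappa_1+\dots+\kappa_d\ \ge\ \tau_1^++\dots+\tau_d^+,\qquad d=1,\dots,p_0 .\tag{9}$$
*If $H$ is invertible and $\Lambda$ satisfies 1), the following also hold.*

(a) *For $H>0$ and $p_0=G-1$, the list is attainable if and only if (9) holds.*

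(b) *For $\mathrm{neg}(H)=1$ and $p_0=G-2$, let $x<0<y_1\le y_2$ be the real time constants, and let $\tau^-$ be the negative $\tau_j$. The list is attainable if and only if (9) holds and*
$$x+y_1\ \le\ \tau^-\ \le\ x+y_2+\sum_j(\kappa_j-\tau_j^+).\tag{10}$$

*Proof.* Condition 2) reads
$$T=T_r+\sum_{j=1}^p2\operatorname{Re}(z_j)\,w_jw_j^*,\qquad \|w_j\|\le1,\qquad T_r=\bigl(\textstyle\sum r_j\Pi_j\bigr)_\perp .$$
Any vectors with $\|w_j\|\le1$ may be used, since $k\ge1$. Every $\operatorname{Re}z_j$ is positive. Otherwise, by 1), the sum (3) would have fewer than $\mathrm{neg}(T)$ negative terms.

Read the chain backward from $E$. The span of the subspaces visited grows only at steps with $\epsilon_j=-1$, and then by at most one dimension. There are $(m-k)/2=g-p$ such steps, so $\operatorname{rank}T_r\le g-p$.

Thus the invertible matrix $T$ is a sum of $g$ terms $\pm bb^*$, among which are the $p$ terms of the pairs. By Sylvester's law, exactly $\mathrm{pos}(H)$ terms are positive. Their sum dominates $T$. The ordered eigenvalues of their Gram matrix are therefore at least $\tau_1^+,\tau_2^+,\dots$. The diagonal entry belonging to a pair is at most $2\operatorname{Re}z_j$. Any $d$ diagonal entries of a Hermitian matrix sum to at least its $d$ smallest eigenvalues, which gives (9).

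(a) Assume (9). Choose $c$ so that the numbers $b_j=\min(\kappa_j,c)$ sum to $\operatorname{tr}T$. The partial sums of $b_j-\tau_j^+$ are nonnegative while $\kappa_j\le c$. From there on they are concave and end at zero, so all are nonnegative.

By the Schur–Horn theorem [25], these conditions give an orthogonal $O$ for which $O^\top TO$ has diagonal $(b_j)$. Write the columns of $T^{1/2}O$ as $\sqrt{\kappa_j}\,w_j$. Then $\|w_j\|\le1$ and $T=\sum\kappa_jw_jw_j^*$. The chain $\Pi_1=e_1e_1^*$ completes 2).

(b) The chain must have length three, since length one gives $T\ge0$. Then $T_r=c\,ww^*$, with $w$ an arbitrary unit vector. The signs $(+,-,+)$ give every $c$ between $0$ and $r_1+r_2$. The signs $(+,+,-)$ give every $c$ between $r_1+r_3$ and $r_2+r_3$. Whatever the position of $|x|$ relative to $y_1,y_2$, the negative values of $c$ are exactly the negative members of $[x+y_1,x+y_2]$.

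From $T\ge c\,ww^*$ it follows that $c\le\tau^-$. Taking traces gives $\tau^-\le c+\sum(\kappa_j-\tau_j^+)$. This proves (10).

Conversely, assume (9) and (10), and take $c=\min(\tau^-,x+y_2)$. For $G=2$ this gives $c=\tau^-$, as required. For $G>2$, move $w$ from the eigenvector of $\tau^-$ to that of the largest $\tau_j^+$, within their plane. The determinant of $T-c\,ww^*$ on this plane goes from a nonnegative to a negative value, so it vanishes for some $w$.

For this $w$, the nonzero eigenvalues of $T-c\,ww^*$ are the $\tau_j^+$, with the largest increased by $\tau^--c$. They still satisfy (9), by (10). The construction in (a), applied on the range of this matrix, completes 2). ∎

## VII. Case study 2: The fastest decay for a given total inertia

The *decay rate* of a stable $A$ is $-\max\operatorname{Re}\lambda$, the maximum being taken over its eigenvalues.

**Proposition 9.** *Let $H>0$, $D>0$ and $\tau_0>0$. Among all real positive definite $M$ with $\mathbf 1^\top M\mathbf 1=\tau_0\mathbf 1^\top D\mathbf 1$, the maximal decay rate is*
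$$\alpha^*=\min\Bigl\{\frac{2G-2}{\operatorname{tr}T},\ \frac{2G-1}{\tau_0+\operatorname{tr}T}\Bigr\}.$$

*Proof.* If the decay rate is $\alpha$, all time constants have real part at most $1/\alpha$. So $X\le Z/\alpha$, where $Z=\sum\Pi_j+2\sum Q_j$. Here $\operatorname{tr}Z=2G-1$ and $Z\ge S_m=e_1e_1^*$, whence $\operatorname{tr}Z_\perp\le2G-2$. Since $\operatorname{tr}X=\tau_0+\operatorname{tr}T$ and $X_\perp=T$, it follows that $\alpha\le\alpha^*$.

For the converse, take
$$z_1=\dots=z_{G-1}=1/\alpha^*,\qquad r_1=\tau_0+\operatorname{tr}T-(2G-2)/\alpha^* .$$
Then $0<r_1\le1/\alpha^*$. The numbers $\kappa_j=2/\alpha^*$ are at least the mean of $\tau_1,\dots,\tau_{G-1}$, so they satisfy (9). The construction in Proposition 8(a) gives 2), and the trace gives $X_{11}=\tau_0$. Theorem 2 supplies $M$. ∎

The first term in $\alpha^*$ is twice the harmonic mean of the eigenvalues of $UD^{-1}U^\top H$. If $M$ is proportional to $D$, the modes decouple, and the rate is at most twice the smallest eigenvalue. The ratio of these two bounds approaches $G-1$ when one $\tau_j$ is much larger than the others.

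## VIII. Case study 3: Negative definite $H$

This case shows why inequalities as simple as (9) cannot be expected in general. Let $H<0$. Take time constants $x_1,\dots,x_g<0$ and $0<y_0\le y_1\le\dots\le y_g$ such that
$$|x_j|>y_g\ \text{ for all } j,\qquad \operatorname{tr}T=\sum_{j=1}^g(x_j+y_j).$$

The proof of Proposition 8 gives $p=0$ in 2). The last $g$ steps of the chain carry the $x_j$, and their contribution to $X_\perp$ must have rank $g$. By the backward count in that proof, all these steps have sign $-1$. The first $G$ steps then have sign $+1$.

Hence $X=X'+X''$. Here $X'$ is any Hermitian matrix with spectrum $y_0,\dots,y_g$, and $X''$ is any Hermitian matrix on $E^\perp$ with spectrum $x_1,\dots,x_g$. The trace condition forces $X'_{11}=y_0$, so $e_1$ is an eigenvector of $X'$.

The list is therefore attainable exactly when $T$ is a sum of two Hermitian matrices with spectra $(x_1,\dots,x_g)$ and $(y_1,\dots,y_g)$. Every instance of Horn's problem with matching traces takes this form after constants are added to the three spectra. Horn's problem is thus a special case of the attainability question.

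## IX. Discussion and conclusions

For symmetric $H$ and positive definite damping, the eigenvalue count of [1] and the decomposition (3) together exhaust the restrictions on the spectrum that hold for every positive definite inertia matrix. These restrictions depend on $H$ and $D$ only through the eigenvalues of $UD^{-1}U^\top H$. At a stable equilibrium with $G-1$ oscillatory pairs they reduce to $G-1$ explicit inequalities.

Two problems are not settled here. The first is the exact set of spectra when $H$ is fixed and $M$ must be diagonal, for which the conditions above are only necessary. The second is the non-symmetric case, which arises with losses or voltage-dependent active loads.
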